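# POLYNOMIAL-FACTOR HARDNESS OF BIQUADRATIC OPTIMIZATION OVER UNIT SPHERES UNDER A LARGE-ALPHABET GAP HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum absolute value of a biquadratic form over two unit spheres. Known polynomial time algorithms lose a power of the dimension, while known worst-case reductions exclude only subpolynomial factors. We give a deterministic worst-case reduction with a polynomial gap. It shows that, for some $c>0$, no polynomial time algorithm approximates this maximum within $n^c$, assuming that bounded-degree gap constraint satisfaction with $h$ constraints, $q$ symbols, and $q$ relations cannot be solved in time $(\log q)^{O(h)}$. Here $q$ is at most a small power of $h$. This hypothesis is a large-alphabet analogue of the gap exponential time hypothesis, and is not known to follow from it. Under the same hypothesis, the conclusion holds for the spectral norm of fourth order tensors and for quartic forms on one sphere. The main step is unconditional: a general class of optimization problems over the $N!$ permutations embeds, with arbitrarily small exponential loss, into spectral norms of fourth order tensors of dimension singly exponential in $N$. Its proof uses the polynomial Freiman–Ruzsa theorem.

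**Key words.** biquadratic optimization, tensor spectral norm, hardness of approximation, polynomial Freiman–Ruzsa theorem

**AMS subject classifications.** 90C26, 90C60, 68Q17, 15A69

## 1. Introduction.

For a biquadratic form $b(x,y)=\sum b_{ijkl}x_iy_jx_ky_l$ on $\mathbb R^n\times\mathbb R^m$, consider the problem of computing

$$\|b\|:=\max\ |b(x,y)|\quad\text{subject to}\quad \|x\|=\|y\|=1. \tag{1.1}$$

If $p_{\min}$ and $p_{\max}$ are the extreme values of $b$ under these constraints, then $\|b\|=\max\{|p_{\min}|,|p_{\max}|\}$. An algorithm *approximates* (1.1) *within* $\alpha$ if it returns a number in $[\|b\|/\alpha,\|b\|]$. The form is *square-free* if none of its monomials contains a squared variable.

Throughout, $[N]=\{1,\dots,N\}$, logarithms have base two, $\mathbb F$ is the field with seven elements, and $\omega=\exp(2\pi\mathrm i/7)$. The norms $\|\cdot\|_r$ use counting measure. The spectral norm $\|T\|$ of a multilinear form is the maximum of $|T|$ over Euclidean unit vectors.

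Ling, Nie, Qi, and Ye [12] proved that biquadratic optimization is NP-hard, noted that (1.1) determines the best rank-one approximation of the coefficient tensor, and gave algorithms with guarantees polynomial in the dimension. They asked whether approximation schemes exist, in general or for square-free forms. Later algorithms for quartic problems [3, 10, 14] achieve factors of order $n$ or $n/\log n$ when $m=n$. A smaller power is known for the special case of the $2\to4$ norm [11]. This leaves a basic question: *must every polynomial time algorithm lose a power of the dimension?*

Under the exponential time hypothesis (ETH), Harrow and Montanaro [9] excluded constant factors, and Barak et al. [1] excluded $\exp(\log^\beta n)$ for $\beta<1/2$. The evidence for polynomial factors comes from average-case conjectures, such as planted clique [4] and low-degree hardness [15]. To our knowledge, no worst-case reduction with a fixed polynomial gap was known. There are two difficulties. Large penalty terms cannot be used, because they make $\|b\|$ large on every instance. Also, the sphere lets a vector concentrate on a small part of an encoded instance.

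**Contributions.** In section 2, we state an unconditional embedding of optimization over permutations into fourth order tensors (Theorem 2.4). We deduce that a polynomial time $n^c$-approximation of (1.1), even for square-free forms, would solve a class of gap constraint satisfaction problems in time $(\log q)^{O(h)}$, where exhaustive search takes $q^{O(h)}$ (Theorem 2.3). This answers the question affirmatively under Hypothesis 2.2. We do not obtain the answer from ETH or its gap version alone.

In section 3, we introduce the tensor, a convolution twisted by an alternating form. We bound its norm in terms of a single isotropic subspace.

In section 4, we choose the alternating form so that every isotropic subspace decodes to a permutation, and we prove the embedding theorem. Open problems are listed in section 5.

## 2. Complexity analysis: A polynomial gap.

### 2.1. The hypothesis and the main theorem.

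DEFINITION 2.1. *Fix an integer $d\ge2$ and $\gamma\in(0,1)$. An instance of* Gap-CSP$(d,\gamma)$ *consists of an integer $q\ge4$, relations $R_1,\dots,R_q\subseteq[q]^d$, and $h\ge q^{2d+2}$ constraints. Constraint $j$ has a type $t_j\in[q]$ and requires a given $d$-tuple of variables to lie in $R_{t_j}$. Each variable fills at least one and at most $d$ of the $dh$ places. The task is to distinguish satisfiable instances from those in which every assignment violates at least $\gamma h$ constraints.*

HYPOTHESIS 2.2. *For some $d$ and $\gamma$, no algorithm solves* Gap-CSP$(d,\gamma)$ *in time $(\log q)^{O(h)}$.*

The gap exponential time hypothesis (Gap-ETH) [6, 13] concerns a fixed alphabet and excludes time $2^{o(h)}$. Hypothesis 2.2 asks that the base of the exponential grow, very slowly, with the alphabet. For example, when $q$ is a small power of $h$, exhaustive search takes time $2^{\Theta(h\log h)}$, and the hypothesis holds as soon as time $2^{O(h\log\log h)}$ is impossible.

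THEOREM 2.3. *For all $d$ and $\gamma$ there is $c>0$ with the following property. Suppose that* (1.1) *can be approximated within $n^c$ in polynomial time for rational square-free forms with $m=n$ and $p_{\min}=-p_{\max}$. Then* Gap-CSP$(d,\gamma)$ *can be solved in time $(\log q)^{O(h)}$.*

*Hence, under Hypothesis* 2.2, *there is $c>0$ such that* (1.1) *has no polynomial time approximation within $n^c$. Under the same hypothesis, this also holds for the spectral norm of real fourth order tensors and for the maximum absolute value of a quartic form on the unit sphere.*

### 2.2. Embedding optimization over permutations.

Let $G=(\mathbb Z/2)^g$ and $\mathcal C\subseteq G^N\times G^N$. For a permutation $\pi$ of $[N]$ and $\sigma\in G^N$, put

$$\mathcal C(\pi,\sigma)=\{(\chi^+,\chi^-)\in\mathcal C:\ \chi^-_{\pi(j)}=\chi^+_j+\sigma_j\ \text{ for all }j\}.$$

THEOREM 2.4. *For every $\epsilon\in(0,1)$ there are integers $g_0$ and $C$ such that the following holds. Given a positive multiple $g$ of $g_0$, an integer $N\ge1$, and a nonempty $\mathcal C\subseteq G^N\times G^N$, one can construct in time $|G|^{C(N+g)}$ a nonzero four-linear form $T$ on $\mathbb C^D$, with $D\le|G|^{CN}$, whose coefficients are zero or powers of $\omega$ and which satisfies*

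$$\max_\pi|\mathcal C(\pi,0)|\ \le\ |G|^{-40N}\|T\|\ \le\ |G|^{\epsilon N}\max_{\pi,\sigma}|\mathcal C(\pi,\sigma)|. \tag{2.1}$$

The set $\mathcal C$ is arbitrary, and $C$ does not depend on $g$ or $N$. The proof occupies sections 3 and 4.

We first deduce Theorem 2.3. We guess how often each local assignment occurs and then search for a permutation that puts these assignments in place. This way of passing to permutations is due to Cygan et al. [5].

*Proof of Theorem* 2.3. Apply Theorem 2.4 with $\epsilon=\gamma/(8d(d+1))$. Instances with bounded $h$ are solved directly.

*Fingerprints.* Let $k$ be the least odd integer with $k\ge\log q+2$. Let $E$ be the field with $2^e$ elements, where $e$ is the least multiple of $g_0$ with $2^e\ge k^2$. Choose distinct polynomials $p_1,\dots,p_q$, each equal to $\xi^k$ plus a $0/1$ combination of $\xi,\dots,\xi^{k-2}$. Let $P_s\subset E^2$ be the graph of $p_s$.

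For $s\ne s'$ and $\alpha\in E$, the polynomial $p_s(\xi+\alpha)-p_{s'}(\xi)$ is not constant. This is clear if $\alpha=0$, and otherwise its coefficient of $\xi^{k-1}$ is $\alpha$. So a translate of $P_s$ meets a translate of $P_{s'}$ in at most $k\le|E|^{1/2}$ points.

Take $N=h$ and $G=(E^2)^{d+1}$, with components numbered $0,\dots,d$. Then $|G|=(\log q)^{O(1)}$.

*Decks.* A *card* is a tuple $(s_0,\dots,s_d)$ with $(s_1,\dots,s_d)\in R_{s_0}$. A *deck* is a sorted list of $h$ cards, with repetitions allowed. There are at most $(h+1)^{q^{d+1}}=2^{O(h)}$ decks. For each deck, let $\mathcal C$ consist of the pairs $(\chi^+,\chi^-)$ such that

- $\chi^+_{j,0}\in P_{t_j}$ for all $j$;
- for $i,i'\ge1$, $\chi^+_{j,i}=\chi^+_{j',i'}$ whenever place $i$ of constraint $j$ and place $i'$ of constraint $j'$ hold the same variable;
- $\chi^-_{j,i}\in P_s$ for all $j$ and $i\ge0$, where $s$ is entry $i$ of card $j$.

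Let $w$ be the number of variables. A satisfying assignment gives each constraint a card. For the resulting deck and permutation, $|\mathcal C(\pi,0)|=|E|^{h+w}$.

Now suppose that every assignment violates at least $\gamma h$ constraints. Fix any deck, $\pi$, and $\sigma$, and give card $\pi(j)$ to constraint $j$. In $\mathcal C(\pi,\sigma)$, the vector $\chi^-$ is determined by $\chi^+$. Thus $|\mathcal C(\pi,\sigma)|$ is a product with one factor for each constraint and one for each variable. Each factor is the size of an intersection of translates of sets $P_s$, so it is at most $|E|$.

Call a constraint *faulty* if its card has the wrong type, and a variable *faulty* if the cards give it two different symbols. The factors of faulty objects are at most $|E|^{1/2}$. Assign to each variable one of its symbols. A violated constraint is faulty or contains a faulty variable, so there are at least $\gamma h/d$ faulty objects. Therefore

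$$|\mathcal C(\pi,\sigma)|\le|E|^{h+w-\gamma h/(2d)}=|E|^{h+w}|G|^{-2\epsilon h}.$$

Put $Y=|G|^{40h}|E|^{h+w}$. By (2.1), some deck has $\|T\|\ge Y$ in the satisfiable case, and every deck has $\|T\|\le Y|G|^{-\epsilon h}$ in the other case.

*Passing to a biquadratic form.* The real part of $T$ is a four-linear form on $\mathbb R^{2D}$ with norm $\|T\|\ge1$. Round its coefficients to rationals, with errors at most $1/(8D^2)$. The error tensor has Frobenius norm at most $1/2$, so the rounded form $\Phi$ satisfies $\frac12\|T\|\le\|\Phi\|\le\frac32\|T\|$. For $x=(x',x'')$ and $y=(y',y'')$ in $\mathbb R^{4D}$, set

$$b(x,y)=\Phi(x',y',x'',y'').$$

This form is square-free, and $p_{\max}=-p_{\min}=\|\Phi\|/4$. The two cases are separated by a factor $|G|^{\epsilon h}/3$, while $n=4D\le4|G|^{Ch}$. For $c=\epsilon/(2C)$ and large $h$, an approximation within $n^c$ distinguishes them. Trying all decks takes time $|G|^{O(h)}=(\log q)^{O(h)}$.

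The last assertion follows by using $\Phi$ itself, or by viewing $b$ as a quartic form on $\mathbb R^{2n}$, where its maximum on the sphere is $\|\Phi\|/16$. ∎

## 3. A twisted convolution form.

Let $W$ be a finite vector space over $\mathbb F$. For $v\in W$ and nonnegative functions $f=(f_1,\dots,f_4)$ on $W$, define

$$\Lambda_v(f)=\sum_{a,b\in W}f_1(a)f_2(b)f_3(a+b+v)f_4(a-b+2v).$$

Any two of the four arguments determine $(a,b)$. Hence the Cauchy–Schwarz inequality gives, for $\{i,j,k,l\}=[4]$,

$$\Lambda_v(f)\le\|f_1\|_2\|f_2\|_2\|f_3\|_2\|f_4\|_2,\qquad \Lambda_v(f)\le\|f_i\|_1\|f_j\|_\infty\|f_k\|_2\|f_l\|_2. \tag{3.1}$$

Now let $V=\mathbb F^M$, let $\theta$ be an alternating bilinear form on $V$, and let $S\subseteq V$. For complex functions $z=(z_1,\dots,z_4)$ on $V$, define

$$\Gamma_v(z)=\sum_{a,b\in V}\omega^{\theta(a,b)}z_1(a)z_2(b)z_3(a+b+v)z_4(a-b+2v),\qquad T=\sum_{v\in S}\Gamma_v. \tag{3.2}$$

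The four arguments determine $(a,b,v)$, so each coefficient of $T$ is zero or a power of $\omega$.

A subspace $L$ is *isotropic* if $\theta$ vanishes on $L\times L$. Taking $z_i=|L|^{-1/2}1_L$ gives

$$\|T\|\ge|S\cap L|\quad\text{for every isotropic }L. \tag{3.3}$$

This section develops an upper bound that also involves just one isotropic subspace.

### 3.1. An inverse lemma.

For $0<\eta\le1/2$, the notation $\eta^{O(1)}$ means $\eta^C$ with an absolute constant $C$. We use two consequences of the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners, and Tao [7].

**(A)** If a nonempty $A\subseteq W$ has at least $\eta|A|^3$ solutions of $a_1+a_2=a_3+a_4$, then some coset of a subspace $H$ with $|H|\le|A|$ contains at least $\eta^{O(1)}|A|$ points of $A$. This is [7] combined with the Balog–Szemerédi–Gowers theorem [16].

**(B)** If $g:W\to\mathbb C$ satisfies $|g|\le1$ and has Gowers norm $\|g\|_{U^3}\ge\eta$, then $|\mathbb E\,g\,\omega^{p}|\ge\eta^{O(1)}$ for a polynomial $p$ of degree at most two [7, 8].

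The next lemma follows the pattern of the symmetry argument in [8] and of approximate duality [2].

LEMMA 3.1. *There is an absolute constant $C_0\ge1$ with the following property. If $0<\eta\le1/(M+5)$ and unit vectors $z_i$ satisfy $|\Gamma_v(z)|\ge\eta$, then the restriction of $z_1$ to some coset of an isotropic subspace has norm at least $\eta^{C_0}$.*

*Proof.* Translating $z_3$ and $z_4$, assume $v=0$.

*Step 1: Level sets.* Discard all entries of modulus below $\eta7^{-M/2}/8$. By (3.1), this changes $\Gamma_0(z)$ by at most $\eta/2$. The remaining entries fall into $O(M+\log(1/\eta))=\eta^{-O(1)}$ dyadic levels. Choose the four levels with the largest contribution and rescale. We obtain sets $A_i$, and functions $g_i$ supported on $A_i$ with $|g_i|\le1$, such that

$$|\Gamma_0(g)|\ge\eta^{O(1)}\prod_i|A_i|^{1/2},\qquad |z_1|\ge\eta^{O(1)}|A_1|^{-1/2}\ \text{ on }A_1. \tag{3.4}$$

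Since $|\Gamma_0(g)|\le|A_i||A_j|$ for all $i\ne j$, the four sizes agree up to factors $\eta^{O(1)}$. Write $\alpha=|A_1|$.

*Step 2: Cosets.* Suppose that $A\subseteq A_1$ satisfies $|\Gamma_0(g_11_A,g_2,g_3,g_4)|\ge|\Gamma_0(g)|/2$. Then at least $\eta^{O(1)}\alpha^2$ pairs in $A\times A_2$ have their sum in $A_3$. Two applications of Cauchy–Schwarz show that $A$ has at least $\eta^{O(1)}\alpha^3$ additive quadruples. By (A), we can remove from $A$ at least $\eta^{O(1)}\alpha$ points lying in a coset of a subspace of size at most $\alpha$.

Start with $A=A_1$ and repeat this while possible. There are at most $\eta^{-O(1)}$ removed pieces, and together they contribute at least $|\Gamma_0(g)|/2$ in modulus. So one piece $A'$ contributes at least $\eta^{O(1)}\alpha^2$. It lies in a coset of a subspace $H$ with $|H|\le\alpha$.

Split this contribution according to the coset of $H$ containing $b$. The cosets with at most $\zeta\alpha$ points of $A_2$ contribute at most $\zeta\alpha|A_3|$ in total, and there are at most $|A_2|/(\zeta\alpha)$ other cosets. Taking $\zeta$ to be a suitable power of $\eta$, we find a single coset contributing at least $\eta^{O(1)}\alpha^2$. Translate both cosets to $H$, and absorb the resulting linear phases into the first two functions. This gives functions $g_i'$ on $H$, bounded by one, with

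$$\Big|\mathbb E_{a,b\in H}\ \omega^{\theta(a,b)}g_1'(a)g_2'(b)g_3'(a+b)g_4'(a-b)\Big|\ge\eta^{O(1)}. \tag{3.5}$$

*Step 3: Isotropy.* For any functions bounded by one, the left side of (3.5) is at most $\|g_i'\|_{U^3}$ for each $i$. To see this, choose for each $j\ne i$ a vector $w_j\in\mathbb F^2$ at which the $j$th linear form is $0$ and the $i$th is $1$. Shift $(a,b)$ by $\sum_{j\ne i}w_j\xi_j$, with independent uniform $\xi_j\in H$. The $j$th function does not depend on $\xi_j$, and each term of the phase omits at least one $\xi_j$. Three applications of Cauchy–Schwarz remove everything except $g_i'$.

Write the average as $\mathbb E\,g_1'F$, where $|F|\le1$. Substituting $\bar F$ for $g_1'$ gives $\|F\|_{U^3}\ge\mathbb E|F|^2\ge\eta^{O(1)}$. By (B), we may therefore replace $g_1'$ with a quadratic phase and keep (3.5). Do the same for the other three functions in turn.

The bilinear part of the total phase is now $\theta+\psi$ with $\psi$ symmetric. So the average is at most $7^{-\operatorname{rank}(\theta+\psi)/2}$, with ranks taken on $H$. Since $2\theta=(\theta+\psi)-(\theta+\psi)^T$, the rank of $\theta|_H$ is $O(\log(1/\eta))$.

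The radical of $\theta|_H$ is thus an isotropic subspace of index $\eta^{-O(1)}$ in $H$. One of its cosets contains at least $\eta^{O(1)}\alpha$ points of $A'$. The second part of (3.4) completes the proof. ∎

### 3.2. Reduction to one isotropic subspace.

For a subspace $L$ and $1<r<2$, let

$$\rho_r(L)=\max\Big\{\sum_{v\in S}\Lambda_{v+L}(f):\ f_i:V/L\to[0,\infty),\ \|f_i\|_r\le1\Big\}.$$

The loss in Lemma 3.1 is much larger than the gap we want to preserve. We remove it by using the optimality conditions of a maximizer.

THEOREM 3.2. *For every $\epsilon>0$ there is $r\in(1,2)$, depending only on $\epsilon$, such that whenever $|S|\ge M+5$, some isotropic $L$ satisfies*

$$\|T\|\le2|S|^{\epsilon}\rho_r(L).$$

*Proof.* Put $s=|S|$, and choose unit vectors with $T(z)=\|T\|\ge1$. Some $v$ has $|\Gamma_v(z)|\ge1/s$. Let $L$ be the subspace given by Lemma 3.1 with $\eta=1/s$.

For a function $y$ on $V$, let $\tilde y$ be the function on $V/L$ whose value at a coset is the Euclidean norm of $y$ on that coset. Applying (3.1) on each pair of cosets gives

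$$|\Gamma_v(y_1,\dots,y_4)|\le\Lambda_{v+L}(\tilde y_1,\dots,\tilde y_4). \tag{3.6}$$

Set $\tau_0=s^{-C_0}$ and $\tau_{j+1}=\tau_j^5$. Let $z_i^j$ be the restriction of $z_i$ to the cosets where $\tilde z_i\ge\tau_j$. There are at most $\tau_j^{-2}$ such cosets, and $\|\tilde z_i^j\|_1\le1/\tau_j$. Put $\mu_j=\max_i\|z_i^j\|_2^2$. By the choice of $L$,

$$\tau_0^2\le\mu_0\le\mu_1\le\dots\le1.$$

Fix $j$, and let $i$ attain $\mu_j$. As a functional of its $i$th argument, $T$ attains its norm at $z_i$, so it equals $\|T\|\langle\,\cdot\,,z_i\rangle$. Replacing $z_i$ by $z_i^j$ therefore changes the value of $T$ to exactly $\|T\|\mu_j$.

Next replace the other three vectors, one at a time, by their restrictions of level $j+1$. By (3.6) and the second bound in (3.1), the total change is at most

$$3s\,\tau_{j+1}/\tau_j\le\tau_j^2/2\le\|T\|\mu_j/2.$$

Let $\beta=1/r-1/2$. Hölder's inequality gives $\|f\|_r\le|\operatorname{supp}f|^\beta\|f\|_2$. Applying this and (3.6) to the four restricted vectors yields

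$$\|T\|\mu_j\le2\rho_r(L)\,\tau_{j+1}^{-8\beta}\mu_{j+1}^2\le2\rho_r(L)\,\tau_{j+1}^{-8\beta}\mu_{j+1}.$$

Multiply these inequalities for $j=0,\dots,k-1$ and take $k$th roots. We get

$$\|T\|\le2\rho_r(L)\,s^{C_0(8\beta5^k+2/k)}.$$

Choose first $k$ large and then $\beta$ small. ∎

### 3.3. Summing over sparse shifts.

The following inequality is of discrete Brascamp–Lieb type. It is the reason for working with $r<2$.

LEMMA 3.3. *Let $1<r<2$, $\beta=1/r-1/2$, and $u=10^{-4}\beta$. For every $k$ and all nonnegative $f_i$ on $\mathbb F^k$,*

$$\sum_{v\in\{0,1\}^k}u^{|v|}\Lambda_v(f)\le\prod_i\|f_i\|_r,$$

*where $|v|$ is the number of nonzero entries of $v$.*

*Proof.* First let $k=1$ and $\|f_i\|_r=1$. Choose a maximum point of each $f_i$, called its peak, and put $\zeta=\max_i(1-\|f_i\|_\infty^r)$. Values away from the peaks are at most $\sqrt\zeta$. Since $\|f_i\|_2^2\le\|f_i\|_\infty^{2-r}$, both $\Lambda_0(f)$ and $\Lambda_1(f)$ are at most $(1-\zeta)^\beta\le1-\beta\zeta$.

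No vector $(a,b,a+b+1,a-b+2)$ has three zero entries. So if the four peaks are the arguments of a term of $\Lambda_0$, each of the 49 terms of $\Lambda_1$ misses at least two peaks. Then $\Lambda_0+u\Lambda_1\le1-\beta\zeta+49u\zeta\le1$.

Otherwise each term of $\Lambda_0$ misses a peak. Then $\Lambda_0\le\min\{49\sqrt\zeta,\,1-\beta\zeta\}\le1-u$, and again $\Lambda_0+u\Lambda_1\le1$.

For general $k$, apply the case $k=1$ in the last coordinate. Then apply induction to the functions $x\mapsto\|f_i(x,\cdot)\|_r$. ∎

For a subspace $L$ and $J\subseteq[M]$, write $\nu(J)=\dim(L\cap\mathbb F^J)$, where $\mathbb F^J$ denotes the vectors supported on $J$.

COROLLARY 3.4. *If $f_i\ge0$ are functions on $V/L$ with $\|f_i\|_r\le1$, then*

$$\sum_{v\in\{0,1\}^J,\ |v|\le\ell}\Lambda_{v+L}(f)\le2^{\nu(J)}u^{-\ell}.$$

*Proof.* Choose $I\subseteq J$ of size $|J|-\nu(J)$ whose coordinate vectors are independent modulo $L$, and extend them to a basis of $V/L$. Fix $v$ on $J\setminus I$ in one of $2^{\nu(J)}$ ways. This only translates $f_3$ and $f_4$. Now apply Lemma 3.3 in the chosen basis. ∎

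## 4. Isotropic subspaces and permutations.

All implied constants in sections 4.1–4.3 are absolute.

### 4.1. Choice of the alternating form.

A *probe* is a pair $(x,x')\in\mathbb F^K\times\mathbb F^K$ with at most two nonzero entries in total. Its *index set* is $\operatorname{supp}x\cup\operatorname{supp}x'$. Given a sign $\varsigma$ and an alternating matrix $B$, the *product* of probes $(x,x')$ and $(w,w')$ is $B(x,w)+\varsigma B(x',w')$.

A family of probes is *admissible* for $\varsigma$ if its index sets are pairwise disjoint and the product of any two distinct members is a nonzero linear function of $B$.

LEMMA 4.1. *For $K\ge2$ there are an integer $a_0=O(\log K)$ and an alternating $K\times K$ matrix $B$ with the following property. For $a\ge a_0$, the $a\times a$ matrix of products between two disjoint $a$-element parts of an admissible family has rank at least $a/2$. Such a matrix can be found in time $2^{O(K^2)}$.*

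*Proof.* Choose $B$ uniformly at random. The products involve disjoint sets of entries above the diagonal of $B$, so they are independent and uniform. Their matrix has rank below $a/2$ with probability at most $2^a7^{-a^2/4}$. There are at most $2(14K)^{4a}$ choices of sign and probes. The sum of the resulting bounds over $a\ge a_0$ is less than one for a suitable $a_0=O(\log K)$. Exhaustive search finds $B$. ∎

Two consequences hold without restrictions on size.

**(P1)** If $I,I'\subseteq[K]$ are disjoint, the submatrix $B[I,I']$ has rank at least $\frac12\min\{|I|,|I'|\}-a_0$.

**(P2)** The Gram matrix of an admissible family with $a$ members has rank at least $a/4-a_0$.

From now on $M=2NK$. The coordinates are $(\pm,j,i)$ with $j\in[N]$ and $i\in[K]$. Those with a given sign and a given $j$ form a *tile*. Let $\theta$ be block diagonal, equal to $B$ on the positive tiles and to $-B$ on the negative tiles. By (P2), every $Y\subseteq[M]$ satisfies

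$$\operatorname{rank}\theta|_{\mathbb F^Y}\ge|Y|/4-2Na_0. \tag{4.1}$$

For a permutation $\pi$, a *$\pi$-pair* is a set $\{(+,j,i),(-,\pi(j),i)\}$. The indicator vectors of the $\pi$-pairs span an isotropic subspace $L_\pi$.

### 4.2. Decoding a permutation.

Let $U\subseteq V$ be a subspace. A coordinate $i\in[M]$ is *null* if the coordinate vector $e_i$ lies in $U$. The other coordinates are divided into *classes*, according to the line spanned by $e_i$ in $V/U$.

LEMMA 4.2. *If $\theta|_U$ has rank at most $t$, there is a permutation $\pi$ such that all but $O(t+Na_0)$ coordinates lie in classes that are singletons or $\pi$-pairs.*

*Proof.* Call a quantity *small* if it is $O(t+Na_0)$. By (4.1), the number of null coordinates is small.

Select each class of size two as a pair. From each class of size $k\ge3$, select at least $k/4$ disjoint pairs, each with two coordinates of the same sign. It suffices to find $\pi$ such that all but a small number of the selected pairs are $\pi$-pairs.

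Each pair supports a vector $e_i+\lambda e_{i'}\in U$ with $\lambda\ne0$. The Gram matrix of these vectors under $\theta$ has rank at most $t$. View the pairs as edges of a multigraph on the tiles. We delete edges in three steps.

*Step 1.* The edges with both ends in one tile have a block diagonal Gram matrix, and each block comes from an admissible family. By (P2), their number is small. Delete them.

*Step 2.* For a tile $x$, let $\deg x$ be its degree, and let $\mu(x)$ be the largest number of edges joining it to one neighbor. Label the tiles independently and uniformly with $0,1,2$. Take as rows the edges with end labels $\{0,1\}$, and as columns those with end labels $\{0,2\}$.

This submatrix of the Gram matrix is block diagonal, with one block for each tile $x$ labeled $0$. Up to nonzero scalings of rows and columns, that block is $B[I,I']$ with $I,I'$ disjoint. Given that $x$ has label $0$ and positive degree,

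$$\mathbb E\min\{|I|,|I'|\}\ge\frac{\mathbb E\,|I||I'|}{\deg x}\ge\frac{\deg x-\mu(x)}9.$$

By (P1), $\sum_x(\deg x-\mu(x))$ is small. At each tile, fix a most frequent neighbor and delete the edges to all other neighbors. Each tile now has at most one neighbor.

*Step 3.* The remaining Gram matrix has one block for each matched pair of tiles. Within a block, an edge gives a probe $(e_i,\lambda e_{i'})$ with $i,i'\in[K]$, and $\varsigma$ is the product of the signs of the two tiles. Call the edge *bad* if $i\ne i'$ or $\varsigma=1$.

Among $a$ bad edges of a block, at least $a/12$ have the same $\lambda$ and agree on whether $i=i'$. Each index set meets at most two others, so at least $a/36$ of these have disjoint index sets. They form an admissible family. This is immediate when $i\ne i'$. When $i=i'$, their products are entries of $B$ multiplied by $1+\lambda^2$, which is nonzero because $-1$ is not a square in $\mathbb F$.

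By (P2), the total number of bad edges is small. Delete them. The remaining edges join equal indices along a partial matching of positive and negative tiles. Extend this matching to $\pi$. ∎

### 4.3. Dependencies in a random set of vectors.

To use Corollary 3.4, we need random sets $J$ with small $\nu(J)$.

Let $\mathcal E$ be a finite indexed family of vectors. For $J\subseteq\mathcal E$, let $J^\circ$ consist of the members of $J$ spanned by the other members. The *nullity* $|J|-\dim\operatorname{span}J$ is at most $|J^\circ|$.

The members of $J\setminus J^\circ$ are independent modulo $\operatorname{span}J^\circ$. So each $e\in\mathcal E\setminus J$ lying in $\operatorname{span}J$ has a unique expansion in them modulo $\operatorname{span}J^\circ$. Let $w_J(e)$ be the number of nonzero coefficients in this expansion.

LEMMA 4.3. *Let $k\in\{2,3\}$, $A\ge1$, and $t\ge0$. Suppose that, for every $J$, at most $A|J^\circ|+t$ members $e\in\mathcal E\setminus J$ lie in $\operatorname{span}J$ and have $w_J(e)\le k-2$. If $J$ contains each member independently with probability at most $\delta\le1$, then its expected nullity is*

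$$O(A^{k-1}\delta^k|\mathcal E|+t).$$

*Proof.* Nullity is monotone, so assume that all probabilities equal $\delta$. Put $\delta_1=1/(4A)$. For $\delta\ge\delta_1$, the bound $\delta|\mathcal E|$ suffices.

Let $\delta<\delta_1$, let $c(\delta)=\mathbb E|J^\circ|$, and let $\mathcal D$ be the set of members outside $J$ that $J$ spans. Then $c(\delta)=\frac{\delta}{1-\delta}\mathbb E|\mathcal D|$. Adding a member to $J$ never decreases $|J^\circ|$, and adding $e\in\mathcal D$ increases it by at least $1+w_J(e)$. The Margulis–Russo formula for the derivative of an expectation gives

$$c'(\delta)\ge\frac1{1-\delta}\,\mathbb E\sum_{e\in\mathcal D}(1+w_J(e))\ge\frac k\delta\,c(\delta)-4\big(Ac(\delta)+t\big).$$

Thus the derivative of $c(\delta)\delta^{-k}\exp(4A\delta)$ is at least $-12t\delta^{-k}$ on $(0,\delta_1]$. Integrate from $\delta$ to $\delta_1$, and use $c(\delta_1)\le\delta_1|\mathcal E|$. This yields

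$$c(\delta)\le3(4A)^{k-1}\delta^k|\mathcal E|+12t\delta.\qquad∎$$

### 4.4. Proof of the embedding theorem.

*Proof of Theorem* 2.4. Take $r$ from Theorem 3.2, applied with $\epsilon/164$, and take $u$ from Lemma 3.3. Let $Q$ be a large power of two, to be fixed in terms of $\epsilon$. Put

$$g_0=Q\log Q,\qquad R=g/\log Q\ge Q,\qquad K=RQ^{41},\qquad \ell=2NR.$$

Then $M=\ell Q^{41}$ and $|G|^N=Q^{\ell/2}$. Since $R\ge Q$, we also have $Na_0=O(\ell)$. Implied constants below do not depend on $Q$.

*Construction.* Write $G=G_0^R$ with $|G_0|=Q$. Divide each tile in the same way into $R$ *blocks*. Divide each block into $Q$ parts of size $Q^{40}$, *colored* by the elements of $G_0$. There are $\ell$ blocks, and an element $\chi\in G^N\times G^N$ specifies one color in each.

Let $S_\chi$ be the set of $0/1$ vectors with exactly one $1$ in each block, placed in the color specified by $\chi$. Put $S=\bigcup_{\chi\in\mathcal C}S_\chi$, so that

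$$M+5\le Q^{40\ell}\le|S|\le Q^{41\ell}.$$

Define $T$ by (3.2). Its dimension $D=7^M$ and its construction time satisfy the stated bounds, with $C$ depending only on $Q$.

*Lower bound.* We have $|S\cap L_\pi|=Q^{20\ell}|\mathcal C(\pi,0)|$ and $Q^{20\ell}=|G|^{40N}$. So (3.3) gives the first inequality of (2.1).

*Upper bound.* Fix an isotropic $L$. We bound $\rho_r(L)$ in three steps.

*Step 1: Enlarging $L$.* Put $A=Q^3$. For a subspace $U\supseteq L$, let $n_1(U)$ be the number of nonnull coordinates and $n_2(U)$ the number of classes. Choose $U$ to minimize

$$n_1(U)+n_2(U)+A\dim(U/L).$$

Minimality has three consequences.

(i) $\dim(U/L)\le2M/A$, by comparison with $L$.

(ii) Each class has at most $A$ members. Otherwise, adding one of its vectors to $U$ would lower the objective.

(iii) Enlarging $U$ by $k$ dimensions removes at most $Ak$ classes.

By (i), $\theta|_U$ has rank at most $4M/A$. Lemma 4.2 gives a permutation $\pi$. Let $X$ consist of the null coordinates and all classes that are neither singletons nor $\pi$-pairs. Then $|X|=O(\ell Q^{38})$.

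*Step 2: A random set with small nullity.* The permutation $\pi$ matches the blocks in $\ell/2$ pairs. Fix $\chi\in\mathcal C$, and let $\Delta(\chi)$ be the number of matched pairs on which its colors differ.

Form $J$ by choosing coordinates independently, using only those with the color specified by $\chi$. In a matched pair with equal colors, use probability $Q^{-20}$. In the other pairs, use probability $Q^{-19}$.

Let $\mathcal E$ contain one vector of $V/U$ for each class, and let $\nu'(J)$ be the nullity of the subfamily of classes met by $J$. Then

$$\nu(J)\le\nu(J\cap X)+\#\{\pi\text{-pairs contained in }J\}+\nu'(J). \tag{4.2}$$

Indeed, the null coordinates in $J$ and the relations within single classes span a subspace of codimension $\nu'(J)$ in $U\cap\mathbb F^J$. These generators are supported on $X$, apart from at most one for each $\pi$-pair in $J$. So the last two terms bound the codimension of $U\cap\mathbb F^{J\cap X}$ in $U\cap\mathbb F^J$. Intersecting with $L$ gives (4.2).

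For the first term, apply Lemma 4.3 with $k=2$ to the vectors $e_i+L$, $i\in X$. If the vectors indexed by a set $Y$ lie in a subspace of $V/L$ of dimension $a$, then isotropy gives $\operatorname{rank}\theta|_{\mathbb F^Y}\le2a$. By (4.1), $|Y|\le8a+8Na_0$. The lemma therefore applies with parameters $8$ and $8Na_0$, and

$$\mathbb E\,\nu(J\cap X)=O(Q^{-38}|X|+Na_0)=O(\ell).$$

For the second term, a $\pi$-pair can lie in $J$ only if its two blocks have equal colors. The expected number is at most $(\ell/2)Q^{40}Q^{-40}=\ell/2$.

For the third term, apply Lemma 4.3 with $k=3$ to $\mathcal E$. For $I\subseteq\mathcal E$, pass to the quotient by $\operatorname{span}I^\circ$. Every $e\notin I$ with $w_I(e)\le1$ becomes null or joins the class of a member of $I$. By (iii), there are at most $A|I^\circ|$ such $e$. By (ii), the classes are met independently with probabilities at most $AQ^{-19}=Q^{-16}$. Hence

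$$\mathbb E\,\nu'(J)=O(A^2Q^{-48}M)=O(\ell).$$

Altogether, $\mathbb E\,\nu(J)\le C_1\ell$ for an absolute constant $C_1$.

*Step 3: Averaging.* Call $J$ *good* if $\nu(J)\le(2C_1+1)\ell$. Fix $v\in S_\chi$. Its support lies in $J$ with probability $Q^{-20\ell+2\Delta(\chi)}$. Conditioning on this event amounts to adding at most $\ell$ coordinates to $J$, which raises $\nu(J)$ by at most $\ell$. By Markov's inequality, $J$ is then good with conditional probability at least $1/2$.

Let $f_i\ge0$ be functions on $V/L$ with $\|f_i\|_r\le1$. Apply Corollary 3.4 to each good $J$ and take expectations:

$$\tfrac12\,Q^{-20\ell+2\Delta(\chi)}\sum_{v\in S_\chi}\Lambda_{v+L}(f)\le2^{(2C_1+1)\ell}u^{-\ell}.$$

If $\chi\in\mathcal C(\pi,\sigma)$, then $\Delta(\chi)$ is the number of nonzero entries of $\sigma\in G_0^{\ell/2}$. Therefore

$$\sum_{\chi\in\mathcal C}Q^{-2\Delta(\chi)}\le(1+1/Q)^{\ell/2}\max_\sigma|\mathcal C(\pi,\sigma)|.$$

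Summing over $\chi$, we obtain an absolute constant $C_2$ such that every isotropic $L$ satisfies

$$2\rho_r(L)\le(C_2/u)^\ell\,Q^{20\ell}\max_{\pi,\sigma}|\mathcal C(\pi,\sigma)|.$$

Finally, fix $Q$ with $Q^{\epsilon/4}\ge C_2/u$. Since $|S|^{\epsilon/164}\le Q^{\epsilon\ell/4}$, Theorem 3.2 gives

$$\|T\|\le Q^{\epsilon\ell/2}\,Q^{20\ell}\max_{\pi,\sigma}|\mathcal C(\pi,\sigma)|.$$

This is the second inequality of (2.1). ∎

## 5. Conclusion and open problems.

We embedded optimization over permutations into spectral norms of fourth order tensors of singly exponential dimension. Under Hypothesis 2.2, it follows that every polynomial time approximation of (1.1) loses a power of the dimension, even for square-free forms.

Three questions remain. First, can Hypothesis 2.2 be replaced by Gap-ETH, by ETH, or by $\mathrm P\ne\mathrm{NP}$? Our reduction produces dimension exponential in the number of constraints, so it needs a problem whose complexity grows faster than that.

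Second, our forms are indefinite and use all four arguments of the tensor. The proof does not cover third order tensors, nonnegative biquadratic forms, or the range-relative notion of approximation in [12, Definition 3.1]. Does polynomial-factor hardness hold in those settings?

Third, the exponent $c$ obtained here is very small. What is the best exponent that a worst-case reduction can give?
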